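\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
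\newcommand{\bz}{\mathbf{z}}
\newcommand{\Eav}{\overline{\mathbf{E}}_{\nu}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}

\title{Gaussian belief propagation multigrid that is robust to anisotropy and convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that Gaussian belief propagation (GaBP), used as a smoother, yields a multigrid method whose convergence rate is bounded independently of every parameter of the problem. The result covers all monotone $(2d+1)$-point stencils with constant coefficients on a $d$-dimensional box with Dirichlet conditions. The anisotropy, the P\'eclet number, and the direction of the flow are arbitrary. One cycle takes $O(N)$ operations and multiplies the Euclidean norm of the error by at most $3/4$. We show that the error of GaBP is an average of products of shifts along a random walk on a free group, and deduce that GaBP smooths like a line relaxation in all directions of the stencil at once. The coarse-grid correction is analyzed by combining cyclic reduction with von Neumann's inequality. We also determine which message schedules are robust. With each of the remaining ones, an anisotropy $\epsilon$ requires a number of sweeps of exact order $\epsilon^{-1/2}$.
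\end{abstract}

\section{Introduction}
Consider a linear system with $N$ unknowns,
\begin{equation}\label{system}
    \bA\bu=\bb,
\end{equation}
that comes from a monotone finite difference approximation of
\begin{equation}\label{pde}
    \sum_{i=1}^{d}\left(-\epsilon_i\frac{\partial^2u}{\partial x_i^2}+\beta_i\frac{\partial u}{\partial x_i}\right)+cu=f
\end{equation}
on a box with Dirichlet conditions. For the Poisson equation, multigrid gains one digit of the solution in $O(N)$ operations \cite{hackbusch1985}. A multigrid method is called robust if it does so uniformly in the coefficients of \eqref{pde}. There are two obstacles to robustness. When the $\epsilon_i$ differ by orders of magnitude, classical point relaxation stops smoothing. When convection dominates, $\bA$ is far from normal, and the coarse grid corrects some smooth errors only by half \cite{brandt1993}.

The first obstacle, taken alone, is well understood. Robust convergence has been proved with incomplete LU and line smoothers \cite{wittum1989,stevenson1993,bramble2001}. The theory for the second is more restricted. It covers one dimension \cite{hackbusch1984}, and in two dimensions it covers flows parallel to a grid line \cite{pflaum2000,olshanskii2004}. Reusken treated all flow directions for a two-grid method with periodic conditions \cite{reusken1995}. He also treated a Dirichlet model problem with a W-cycle and semicoarsening \cite{reusken2002}, a combination that costs $O(N\log N)$. The algebraic theory gives two-grid bounds for nonsymmetric matrices \cite{notay2020}, and multilevel bounds under abstract assumptions \cite{nabben2026}. Solvers for directed Laplacians apply to far more general matrices, but their cost bounds are superlinear \cite{cohen2018,kyng2022}. None of these works gives a cycle of linear cost that is robust on the whole family \eqref{pde}.

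A different kind of relaxation comes from statistical inference. Gaussian belief propagation (GaBP) solves \eqref{system} by passing messages between neighbouring unknowns \cite{weiss2001,malioutov2006,shental2008}. Fanaskov \cite{fanaskov2019} extended it to nonsymmetric matrices and proposed it as a multigrid smoother. In his experiments it coped with anisotropy and convection much better than the Gauss-Seidel method. He also found that local Fourier analysis does not account for the difference. Other multilevel versions of GaBP appear in \cite{elkurdi2014,cheng2026}, without bounds that are uniform in the parameters. It has thus remained open whether GaBP gives a robust multigrid method. We show that it does, provided that messages cross each grid line in both directions within a sweep and that the results of the sweeps are averaged.

More precisely, we:
\begin{itemize}
    \item represent the error of GaBP by a stopped random walk whose stopping rule does not depend on the domain (Proposition~\ref{prop:error});
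    \item prove a smoothing property of GaBP with an absolute constant, valid for every constant monotone stencil, every domain, and every $\ell^p$ norm (Theorem~\ref{thm:smoothing});
    \item construct a GaBP multigrid cycle of linear cost and prove that its contraction number is at most $3/4$ on the whole family \eqref{pde}, in any dimension (Theorem~\ref{thm:main}, the main result);
    \item show that the condition on the schedule is necessary and that the averaging cannot be dropped (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:gabp} describes GaBP, its connection with random walks, and its smoothing property. Section~\ref{sec:mg} introduces the coarse grids and the solver. Section~\ref{sec:examples} contains two examples that mark the limits of GaBP smoothing, and Section~\ref{sec:conclusion} discusses open questions. The longer proofs are in Appendices~\ref{app:error}--\ref{app:lower}. Throughout, $\|\cdot\|$ is the Euclidean norm and $C$ denotes absolute constants.

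\section{Gaussian belief propagation}\label{sec:gabp}
\subsection{Stencils, messages, and schedules}
In this section the stencil and the domain are arbitrary. Let $\mathcal{G}=\{\pm g_1,\dots,\pm g_k\}$ consist of $2k$ distinct vectors in $\mathbb{Z}^d$, and let $\Omega\subset\mathbb{Z}^d$ be finite. Vectors are functions on $\Omega$, extended by zero outside. The shift $(\bS_g\bu)(x)=u(x+g)$, $x\in\Omega$, has norm at most one in every $\ell^p$. We consider matrices
\begin{equation}\label{stencil}
    \bA=(c+s)\bI-\sum_{g\in\mathcal{G}}a_g\bS_g,\qquad a_g\geq0,\quad c\geq0,\quad s=\sum_{g\in\mathcal{G}}a_g.
\end{equation}
The strength of direction $i$ is $s_i=a_{g_i}+a_{-g_i}$, and we assume that $s_i>0$. Put $(\nabla_i\bu)(x)=u(x+g_i)-u(x)$ for all $x\in\mathbb{Z}^d$. Then
\begin{equation}\label{energy}
    \langle\bA\bu,\bu\rangle=c\|\bu\|^2+\frac12\sum_{i=1}^{k}s_i\|\nabla_i\bu\|^2,
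\end{equation}
so $\bA$ is invertible.

To solve $\bA\bz=\br$, GaBP sends two numbers to each node $x$ from each neighbour $y=x+g$. They are the corrections to the diagonal entry and to the right-hand side at $x$ that result from eliminating $y$. For the matrix \eqref{stencil}, the rules of \cite{fanaskov2019} in sweep $t\geq1$ read
\begin{equation}\label{rules}
    \begin{split}
    &\Lambda_g^{(t)}(x)=-\frac{a_ga_{-g}}{\Sigma},\qquad
    m_g^{(t)}(x)=\frac{a_g}{\Sigma}\Big(r(y)+\sum_{h\neq-g}m_h^{(t-\lambda(g,h))}(y)\Big),\\
    &\text{where}\quad\Sigma=c+s+\sum_{h\neq-g}\Lambda_h^{(t-\lambda(g,h))}(y).
    \end{split}
\end{equation}
Messages with $t=0$ and messages from nodes outside $\Omega$ are zero. The approximate solution after sweep $t$ is
\begin{equation}\label{belief}
    z^{(t)}(x)=\frac{r(x)+\sum_gm_g^{(t)}(x)}{c+s+\sum_g\Lambda_g^{(t)}(x)}.
\end{equation}

The \emph{lag} $\lambda(g,h)\in\{0,1\}$ records whether an input is taken from the current sweep or from the previous one. A \emph{schedule} is a function $\lambda$ for which the messages of one sweep have no cyclic dependence on each other. We call a schedule \emph{straight} if
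\begin{equation}\label{straight}
    \lambda(g,g)=0\quad\text{for all }g\in\mathcal{G}.
\end{equation}
Here are four examples, with $\prec$ denoting the lexicographic order.
\begin{center}
    \begin{tabular}{l|l|c}
    Schedule & $\lambda(g,h)=1$ exactly when & Straight\\\hline
    parallel & always & no\\
    forward & $0\prec h$ & no\\
    symmetric & $g\prec0\prec h$ & yes\\
    line & $g=\pm g_i$, $h=\pm g_j$, $i<j$ & yes
    \end{tabular}
\end{center}
In the forward schedule, the nodes are visited in increasing order and each sends all its messages. In the symmetric schedule, the nodes first send to their larger neighbours in increasing order, and then to their smaller neighbours in decreasing order. In the line schedule, one updates all messages along direction $1$, then along direction $2$, and so on. For five-point stencils this is the line GaBP of \cite{fanaskov2019}. In all four cases each message is computed once per sweep.

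\subsection{GaBP from the random walk perspective}
To see what a sweep does to the error, start with the stencil $[-1,2,-1]$ on $\{1,\dots,n\}$ and the forward schedule. Let $\br=\bA\be$. After $t$ sweeps, node $x$ has received the equations of all nodes on its left and of $t$ nodes on its right. It solves these equations exactly, so the error left at $x$ is
\begin{equation}\label{toy}
    e(x)-z^{(t)}(x)=\frac{x}{x+t+1}\,e(x+t+1).
\end{equation}
The fraction is the probability that a simple random walk from $x$ reaches $x+t+1$ before $0$. The general case is similar, but the walk is stopped according to the shape of its path.

A word $w=h_1\cdots h_j$ in the alphabet $\mathcal{G}$ is \emph{reduced} if $h_{l+1}\neq-h_l$ for all $l$. Reduced words form a free group, in which the product is concatenation followed by cancellation. They are also the vertices of a tree, in which $w$ is adjacent to $wg$. Define the \emph{depth} of a reduced word by
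\begin{equation}
    V(w)=\sum_{l=1}^{j-1}\lambda(h_l,h_{l+1}).
\end{equation}
Let $\xi_1,\xi_2,\dots$ be independent letters with $\PP(\xi_j=g)=a_g/s$, and let $X_j$ be the reduced form of $\xi_1\cdots\xi_j$. Put
\begin{equation}
    \sigma_t=\inf\{j:V(X_j)\geq t\},\qquad
    \bW_j=\Big(\frac{s}{c+s}\Big)^j\bS_{\xi_1}\cdots\bS_{\xi_j},\qquad\bW_\infty=0.
\end{equation}

\begin{prop}\label{prop:error}
For every schedule, all denominators in \eqref{rules} and \eqref{belief} are positive. If $\br=\bA\be$, then $\be-\bz^{(t)}=\bE_t\be$, where $\bE_t=\EE\,\bW_{\sigma_t}$.
\end{prop}

The proof in Appendix~\ref{app:error} uses the computation tree of \cite{weiss2001} and is close to the walk-sum analysis of \cite{malioutov2006}. The feature that matters here is that $\sigma_t$ depends on neither the node nor the domain. The boundary enters only through the shifts.

\subsection{GaBP as a smoother}
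Algorithm~\ref{alg:smoother} is the error correction scheme of \cite{fanaskov2019} with one change: it uses the mean of the approximations instead of the last one. Its error propagation matrix is
\[
    \Eav=\frac1\nu\sum_{t=1}^{\nu}\bE_t.
\]

\begin{algorithm}[t]
    \caption{Averaged GaBP smoother.}\label{alg:smoother}
    \begin{algorithmic}
        \STATE Set $\br=\bb-\bA\bu$ and set all messages to zero.
        \FOR{$t=1,\dots,\nu$}
            \STATE Perform one sweep \eqref{rules} and form $\bz^{(t)}$ by \eqref{belief}.
        \ENDFOR
        \STATE $\bu\leftarrow\bu+(\bz^{(1)}+\dots+\bz^{(\nu)})/\nu$
    \end{algorithmic}
\end{algorithm}

The classical smoothing property compares the residual with the diagonal of $\bA$ \cite{hackbusch1985}. Under anisotropy this gives no information about the weak directions. We compare the residual instead with the matrix of the line Jacobi method in direction $i$,
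\[
    \bB_i=(c+s)\bI-a_{g_i}\bS_{g_i}-a_{-g_i}\bS_{-g_i}.
\]

\begin{theorem}\label{thm:smoothing}
Let $k\geq2$, $\nu\geq1$, and $1\leq p\leq\infty$. For every matrix \eqref{stencil} and every schedule, $\|\Eav\|_p\leq1$. Moreover:
\begin{enumerate}
    \item[(a)] If the schedule is straight, then
    \[
        \|\bB_i^{-1}\bA\Eav\|_p\leq\frac{10}{\nu}\qquad\text{for all }i=1,\dots,k.
    \]
    \item[(b)] For any schedule, if $s_1=\max_is_i$ and $\mu=s-s_1$, then
    \begin{equation}\label{ell}
        \|\bB_1^{-1}\bA\Eav\|_p\leq\frac{12k\ell}{\nu},\qquad
        \ell=1+\sqrt{\frac{s_1}{\mu}}+\frac{|a_{g_1}-a_{-g_1}|}{\mu}.
    \end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:smoothing}. With the symmetric schedule GaBP is a point method, and it is not told which direction is strong. By (a), it nevertheless acts as a line smoother in every direction of the stencil, including the diagonals of a nine-point stencil. That averaging can turn a nonexpansive iteration into a smoother is the idea of Reusken's lemma \cite{reusken1991}. That lemma does not apply here, because in general the matrices $\bE_t$ are not powers of one matrix.

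The multigrid analysis needs only the following consequence. Write
\[
    [\bv]=\|\nabla_1\bv\|+\|\nabla_2\bv\|.
\]

\begin{corollary}\label{cor:smooth}
Let $s_1\geq s_2\geq\dots\geq s_k$. Put $\delta=10/\nu$ for a straight schedule and $\delta=12k\ell/\nu$ otherwise. Then $[\Eav\be]\leq6\sqrt{k\delta}\,\|\be\|$.
\end{corollary}
\begin{proof}
Since $\|\nabla_i\|\leq2$, we may assume that $\delta\leq1$. Let $\|\be\|=1$, $\bv=\Eav\be$, and $\bw=(\bI-\bB_1^{-1}\bA)\bv$. Then $\|\bv-\bw\|\leq\delta$. We have $\|\bB_1-\bA\|\leq\mu\leq ks_2$ and $\|\bB_1^{-1}\|\leq1/\mu$, so $\|\bw\|\leq1$. Also, $\bA\bw=(\bB_1-\bA)(\bv-\bw)$. By \eqref{energy},
\[
    \frac{s_2}{2}\left(\|\nabla_1\bw\|^2+\|\nabla_2\bw\|^2\right)\leq\langle\bA\bw,\bw\rangle\leq ks_2\delta.
\]
Hence $[\bv]\leq[\bw]+4\delta\leq2\sqrt{k\delta}+4\delta$.
\end{proof}

Thus, with a straight schedule, GaBP smooths the error in the \emph{two} strongest directions, whatever the ratio of their strengths.

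\section{The GaBP multigrid solver}\label{sec:mg}
\subsection{Coarse grids from the elimination perspective}
From now on, $g_1,\dots,g_d$ are the coordinate vectors, and
\[
    \Omega=\prod_{i=1}^{d}\{1,\dots,n_i\},
\]
where each $n_i+1$ is a power of two. The matrices \eqref{stencil} then include the upwind and exponentially fitted approximations of \eqref{pde}, and central differences whenever they are monotone. They also include the space-time system of the implicit Euler method, in which time is a direction with $a_{g_i}=0$.

If $n_i=1$, we delete direction $i$ and add $s_i$ to $c$, which does not change the matrix. If at most one direction remains, the system is tridiagonal. Otherwise, we number the remaining directions so that $s_1\geq s_2\geq\cdots$, and write
\begin{equation}\label{split}
    \bA=c\bI+\sum_i\bT_i,\quad\bT_i=s_i(\bI-\bZ_i),\quad
    \bZ_i=\frac{a_{g_i}\bS_{g_i}+a_{-g_i}\bS_{-g_i}}{s_i}.
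\end{equation}
The $\bZ_i$ are contractions that act on different factors of a tensor product.

The coarse grid consists of the nodes with $x_1$ and $x_2$ even. In two dimensions this is standard coarsening. The coarse matrix $\bA'$ is again of the form \eqref{stencil}, with
\begin{equation}\label{coarse}
    a'_{\pm g_i}=\frac{a_{\pm g_i}^2}{2s_i},\qquad i=1,2,
\end{equation}
and with $c$ and the other weights unchanged. Up to a factor of two, \eqref{coarse} results from eliminating every second unknown of $\bT_i$, as in cyclic reduction \cite{buzbee1970}. For pure diffusion and for pure convection it is the usual rediscretization.

Let $\bJ$ be the injection, which keeps the values at the coarse nodes. The prolongation $\bP$ is bilinear interpolation in $(x_1,x_2)$, and the restriction is
\begin{equation}\label{restriction}
    \bR=\bJ\bF_1^2\bF_2^2,\qquad\bF_i=\tfrac12(\bI+\bZ_i).
\end{equation}
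For a symmetric stencil, $\bJ\bF_1\bF_2$ is full weighting, so \eqref{restriction} applies the averaging twice. We measure coarse vectors in the norm $\|\bw\|'=2\|\bw\|$. This scaling does not affect norms of coarse-grid matrices.

\begin{prop}\label{prop:coarse}
For any $\bv$, the vectors $\bw=\bJ\bv$ and $\bz=\bA'^{-1}\bR\bA\bv$ satisfy
\[
    \|\bz\|'\leq4\|\bv\|,\qquad
    \left\|\bz-\tfrac34\bw\right\|'\leq\tfrac14\|\bw\|'+C[\bv].
\]
\end{prop}

In other words, the coarse grid recovers between one half and the whole of a smooth error. Fourier analysis on an infinite grid predicts this behaviour \cite{brandt1993}. Appendix~\ref{app:coarse} proves it in norm on a bounded grid, with no special treatment of the inflow or of the boundary layers.

\subsection{The algorithm}
Algorithm~\ref{alg:mg} visits the coarse grid three times. The repeated visits compensate for the incomplete correction. They are affordable because GaBP allows two directions to be coarsened at once, so that each grid has less than a quarter of the nodes of the previous one.

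\begin{algorithm}[t]
    \caption{GaBP multigrid cycle $\mathrm{MG}(\bA,\bb,\bu)$.}\label{alg:mg}
    \begin{algorithmic}
        \IF{at most one direction has $n_i>1$}
            \STATE Solve the tridiagonal system and return its solution.
        \ENDIF
        \STATE Update $\bu$ by Algorithm~\ref{alg:smoother}.
        \STATE Among the directions with $n_i>1$, coarsen the two strongest by \eqref{coarse}.
        \STATE Set $\br'=\bR(\bb-\bA\bu)$ and $\bz=0$.
        \STATE Repeat three times: $\bz\leftarrow\mathrm{MG}(\bA',\br',\bz)$.
        \STATE Return $\bu+\bP\bz$.
    \end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $\nu_0$ with the following property. Let the schedule be straight and let $\nu\geq\nu_0d$. Then for every grid size and every matrix \eqref{split}, the error propagation matrix $\bM$ of Algorithm~\ref{alg:mg} satisfies
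\[
    \|\bM\|\leq\frac34.
\]
For fixed $d$, one cycle takes $O(\nu N)$ arithmetic operations, setup included. For an arbitrary schedule, the bound on $\|\bM\|$ holds if each level performs at least $\nu_0d^2\ell$ sweeps, with $\ell$ given by \eqref{ell} for that level.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since $\|\Eav\|\leq1$, it remains valid if postsmoothing is added.

\subsection{Variable coefficients}
The cycle also serves as a preconditioner for nonseparable problems. Let $\bA_s$ and $\bA_a$ be the symmetric and antisymmetric parts of \eqref{split}, and let $|\bu|^2=\langle\bA_s\bu,\bu\rangle$.

\begin{corollary}\label{cor:variable}
Let $\widetilde{\bA}=\bA_a+\bX$ have $O(N)$ nonzero entries. Suppose that for some $\Gamma\geq1$ and all $\bu,\bv$,
\[
    \langle\bX\bu,\bu\rangle\geq\Gamma^{-1}|\bu|^2,\qquad|\langle\bX\bu,\bv\rangle|\leq\Gamma|\bu||\bv|.
\]
Then the error in $\widetilde{\bA}\bu=\bb$ can be halved in the norm $|\cdot|$ in $O(N\log N)$ operations, with a constant that depends only on $d$ and $\Gamma$.
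\end{corollary}
\begin{proof}
We use the partial symmetrization of \cite{kyng2022}. The matrix $\bA_*=\Gamma^3\bA_s+\bA_a$ is again of the form \eqref{split}. Let a hat denote multiplication by $\bA_s^{-1/2}$ on both sides. In the norm $|\cdot|$, the matrix $\bI-\bA_*^{-1}\widetilde{\bA}$ has norm
\[
    \big\|(\Gamma^3\bI+\widehat{\bA}_a)^{-1}(\Gamma^3\bI-\widehat{\bX})\big\|
    \leq\big\|\bI-\Gamma^{-3}\widehat{\bX}\big\|\leq\sqrt{1-\Gamma^{-4}}.
\]
Replacing $\bA_*^{-1}$ by $j$ cycles adds the term $\bM^j\bA_*^{-1}\widetilde{\bA}$. The matrix $\bA_s$ is a sum of $c\bI$ and of one-dimensional Laplacians, so its condition number is at most $CN^2$. The added term therefore has norm at most $CN(3/4)^j$, and $j=O(\log N+\log\Gamma)$ suffices.
\end{proof}

For example, each diffusion coefficient in \eqref{pde}, written in divergence form, may vary within a fixed factor without any smoothness.

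\section{Examples}\label{sec:examples}
We now ask whether the two requirements on the smoother can be removed. Take an $n\times n$ grid, $c=0$, and $0<\epsilon\leq1$. To give the smoother the best chance, we solve the coarse problem exactly. Let $\bM_{\mathrm{TG}}$ be the error propagation matrix of this two-grid method.

\begin{theorem}\label{thm:lower}
The following bounds hold for all $\nu,j\geq1$.
\begin{enumerate}
    \item[(a)] Let the schedule not be straight, and label the axes so that $\lambda(g,g)=1$ for $g=g_1$ or $g=-g_1$. Let $a_{\pm g_1}=1$ and $a_{\pm g_2}=\epsilon$. With either smoother $\Eav$ or $\bE_\nu$,
    \[
        \liminf_{n\to\infty}\|\bM_{\mathrm{TG}}^j\|^{1/j}\geq1-3(\nu+1)\sqrt{\epsilon}.
    \]
    \item[(b)] Take the symmetric or the line schedule. Let $a_{-g_1}=1$, $a_{g_2}=\epsilon$, and $a_{g_1}=a_{-g_2}=0$. With the unaveraged smoother $\bE_\nu$,
    \[
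        \liminf_{n\to\infty}\|\bM_{\mathrm{TG}}^j\|^{1/j}\geq1-2\nu\epsilon.
    \]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Anisotropic diffusion}
Part (a) is the anisotropic model problem of \cite{fanaskov2019}. Together with Theorem~\ref{thm:main}, it shows that a fixed number of averaged sweeps is robust on five-point stencils \emph{if and only if} the schedule is straight. For this problem $\ell=1+\epsilon^{-1/2}$ on every level. Hence, for every schedule that is not straight, the number of sweeps needed as $\epsilon\to0$ is of exact order $\epsilon^{-1/2}$.

This agrees with the experiment in \cite{fanaskov2019}, where forward sweeps on a fixed grid converged independently of $\epsilon$, with a sudden drop of the residual once the messages had crossed the grid. By \eqref{toy}, forward sweeps move the error along the strong lines until it leaves the domain. The number of cycles that this takes is bounded in $\epsilon$ but proportional to $n$. Algorithm~\ref{alg:mg} with the symmetric schedule has no such dependence.

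\subsection{Flow almost parallel to the grid}
Part (b) is pure convection at a small angle to the first axis. Here a sweep passes the error from each grid line to the next one almost intact, so an oscillation across the lines survives. In the mean over the sweeps, these shifted copies cancel.

\section{Conclusions}\label{sec:conclusion}
We have shown that Gaussian belief propagation leads to a multigrid solver of linear cost that is robust to anisotropy and convection simultaneously, for all flow directions and in all dimensions. The smoothing analysis replaces Fourier modes by a random walk on a free group. It identifies \eqref{straight} as the property of the schedule that decides robustness. The coarse-grid analysis does not involve GaBP, and it applies to any nonexpansive smoother that satisfies Corollary~\ref{cor:smooth}.

The results have several limits. The constant $\nu_0$ supplied by the proof is far too large to guide an implementation, and we report no numerical experiments. We make no claim about V- or W-cycles. Linear cost is proved only for constant coefficients. Variable coefficients are covered only to the extent of Corollary~\ref{cor:variable}, because $\bE_t$ is then no longer an average of products of shifts with scalar weights. Finally, red-black schedules and central differences outside the monotone range are not covered. Both deserve a separate study.

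\begin{appendices}

\section{The error of GaBP}\label{app:error}
Here we prove Proposition~\ref{prop:error}. Fix $x\in\Omega$ and $t\geq1$. For a reduced word $w$, let $\pi(w)$ be $x$ plus the sum of the letters of $w$. Let $\mathcal{T}$ be the set of reduced words with $V(w)\leq t-1$ all of whose prefixes are mapped by $\pi$ into $\Omega$. This is a subtree rooted at the empty word. It is finite, because a stretch of a word with zero lags describes a chain of dependent messages within one sweep, and such chains have bounded length.

Consider the system
\begin{equation}\label{tree}
    (c+s)\,y(w)-\sum_{g}a_g\,y(wg)=r(\pi(w)),\quad w\in\mathcal{T},\qquad y=0\text{ outside }\mathcal{T}.
\end{equation}
The walk $X_j$, started anywhere, leaves every finite set almost surely. Therefore the matrix of \eqref{tree} is a nonsingular $M$-matrix, and Gaussian elimination in any order has positive pivots. Eliminate from the leaves to the root. By induction, the corrections that a vertex $w$ with last letter $g$ passes to its parent are
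\[
    \Lambda_g^{(t-V(w))}(\pi(w)-g)\quad\text{and}\quad m_g^{(t-V(w))}(\pi(w)-g).
\]
Indeed, the elimination step is \eqref{rules}, and a child is missing from $\mathcal{T}$ exactly when its message has index $0$ or comes from outside $\Omega$. Thus the denominators are pivots, and $z^{(t)}(x)$ is the value of $y$ at the root.

Now let $\br=\bA\be$. The function $e\circ\pi-y$ solves the homogeneous equations \eqref{tree} in $\mathcal{T}$ and equals $e\circ\pi$ outside. If $\sigma$ is the exit time from $\mathcal{T}$, its value at the root is
\[
    e(x)-z^{(t)}(x)=\EE\left[\Big(\frac{s}{c+s}\Big)^{\sigma}e(\pi(X_\sigma))\right].
\]
If $\pi(X_\sigma)\notin\Omega$, then the expression in brackets and $(\bW_{\sigma_t}\be)(x)$ both vanish. Otherwise $\sigma=\sigma_t$, the path has stayed in $\Omega$, and the two are again equal. \qed

\section{The smoothing property of GaBP}\label{app:smoothing}
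Here we prove Theorem~\ref{thm:smoothing}. Since $\|\bW_j\|_p\leq1$, Proposition~\ref{prop:error} gives $\|\Eav\|_p\leq1$. For the other bounds, the idea is that a line Jacobi step only moves the point from which the depth is measured. Once the walk has escaped, this changes the depth by a constant, and a mean over $t$ hardly notices such a change.

\subsection{Backtracking is unlikely}
Let $f_g$ be the probability that the walk ever visits the one-letter word $g$. Since the walk moves on a tree, the probability that it visits a reduced word $h_1\cdots h_j$ is $f_{h_1}\cdots f_{h_j}$; see \cite{woess2000}. A \emph{turn} of a reduced word is a pair of consecutive letters that differ.

\begin{prop}\label{prop:back}
If $h\neq\pm g$, then $f_g+f_h\leq1$. A walk started at a reduced word with at least $m$ turns reaches the empty word with probability at most $2^{-m}$.
\end{prop}
\begin{proof}
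For $0<\theta<1$, let $f_w(\theta)$ be the expectation of $\theta$ raised to the hitting time of $w$. By the strong Markov property, $f_w(\theta)$ is the product of $f_g(\theta)$ over the letters $g$ of $w$. Distinct words are hit at distinct times, so $\sum_wf_w(\theta)\leq(1-\theta)^{-1}$. Every word in the letters $g$ and $h$ is reduced. Hence $\sum_j(f_g(\theta)+f_h(\theta))^j$ converges, and $f_g(\theta)+f_h(\theta)<1$. Letting $\theta\to1$ gives the first claim.

The probability of returning from $h_1\cdots h_j$ is $\prod_lf_{-h_l}$. Each letter belongs to at most two turns, and at each turn $\sqrt{f_{-h_l}f_{-h_{l+1}}}\leq1/2$. This gives the second claim.
\end{proof}

\subsection{Matching the stopping times}
Fix a direction $i$. Call a letter \emph{transversal} if it differs from $\pm g_i$, and let $\tau$ be the index of the first transversal letter. Summing a geometric series shows that
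\[
    \bL:=\bI-\bB_i^{-1}\bA=\EE\,\bW_\tau.
\]
For $j\geq\tau$, let $X'_j=X_\tau^{-1}X_j$, and put $\sigma'_t=\inf\{j\geq\tau:V(X'_j)\geq t\}$. The strong Markov property gives $\EE\,\bW_{\sigma'_t}=\bL\bE_t$. Therefore
\begin{equation}\label{difference}
    \bB_i^{-1}\bA\Eav=(\bI-\bL)\Eav=\frac1\nu\,\EE\left[\sum_{t=1}^{\nu}\bW_{\sigma_t}-\sum_{t=1}^{\nu}\bW_{\sigma'_t}\right].
\end{equation}
We show that most terms cancel on every path.

The word $X_\tau$ is a power of $g_i$ followed by one transversal letter. Let $\mathcal{P}$ be the set of its prefixes, that is, the path in the tree from the empty word to $X_\tau$. In case (a), put $D=1$. In case (b), let $D$ be the largest length of $X_j$ for $j<\tau$. In both cases $V(X_j)\leq D$ for $j\leq\tau$, and every segment of $\mathcal{P}$, read in either direction, has depth at most $D$.

For $j\geq\tau$, write $X_j=y_jw_j$, where $y_j$ is the longest prefix of $X_j$ that lies in $\mathcal{P}$. The reduced form of $X'_j$ is the segment $X_\tau^{-1}y_j$ followed by $w_j$. It follows that
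\begin{equation}\label{offsets}
    0\leq V(X_j)-V(w_j)\leq D+1,\qquad0\leq V(X'_j)-V(w_j)\leq D+1.
\end{equation}
Given $X_\tau$, both differences depend only on $y_j$ and the first letter of $w_j$.

Let $\tau^*=\sup\{j\geq\tau:X_j\in\mathcal{P}\}$, and let $U$ be the supremum of $V(w_j)$ over $\tau\leq j\leq\tau^*$. Up to time $\tau^*$, both $V(X_j)$ and $V(X'_j)$ are at most $U+D+1$. After $\tau^*$, neither $y_j$ nor the first letter of $w_j$ changes. So for $j>\tau^*$, the difference $V(X_j)-V(X'_j)$ is a constant $\Delta$, and $|\Delta|\leq D+1$ by \eqref{offsets}. If $\tau^*=\infty$, we put $\Delta=0$. In either case,
\[
    \sigma_{t+\Delta}=\sigma'_t\qquad\text{whenever }\min(t,t+\Delta)>U+D+1,
\]
where both sides may be infinite. At most $U+2D+2$ terms of each sum in \eqref{difference} are left unmatched, and thus
\begin{equation}\label{unmatched}
    \|\bB_i^{-1}\bA\Eav\|_p\leq\frac2\nu\left(\EE U+2\,\EE D+2\right).
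\end{equation}

\subsection{The two bounds}
For the event $U\geq m\geq1$ to occur, the walk must reach a first time $j\geq\tau$ with $V(w_j)\geq m$, and afterwards it must cancel the whole of $w_j$.

In case (a), only turns carry a lag, so $w_j$ has at least $m$ turns. Proposition~\ref{prop:back} gives $\PP(U\geq m)\leq2^{-m}$, and hence $\EE U\leq1$. With $D=1$, \eqref{unmatched} is at most $10/\nu$.

In case (b), we have $i=1$, and $w_j$ has at least $m$ letters. Hence $\EE U\leq(1-\max_gf_g)^{-1}$. Write $a_\pm=a_{\pm g_1}$. The probability that the first transversal step starts from the empty word is
\[
    \frac{\mu}{s}\sum_{j\geq0}\binom{2j}{j}\Big(\frac{a_+a_-}{s^2}\Big)^j
    =\frac{\mu}{\sqrt{(a_+-a_-)^2+2s_1\mu+\mu^2}}\geq\frac{1}{\sqrt2\,\ell}.
\]
So some transversal letter $h$ has $f_h\geq1/(3k\ell)$. Also, one of $f_{\pm g_1}$ is at least $\max(a_+,a_-)/s\geq1/(2k)$. By Proposition~\ref{prop:back}, every $f_g$ is at most $1-1/(3k\ell)$, so $\EE U\leq3k\ell$.

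The number of steps before $\tau$ has mean $s_1/\mu$. Given this number, their signs are independent, with mean $(a_+-a_-)/s_1$. Separating the drift and using Doob's $L^2$ inequality, we get
\[
    \EE D\leq\frac{|a_+-a_-|}{\mu}+2\sqrt{\frac{s_1}{\mu}}\leq2\ell.
\]
Now \eqref{unmatched} is at most $2(3k\ell+4\ell+2)/\nu\leq12k\ell/\nu$. \qed

\section{The coarse-grid correction}\label{app:coarse}
Here we prove Proposition~\ref{prop:coarse}. We first express the correction as a rational function of contractions, and then bound that function on the torus.

\subsection{An exact formula}
Let $i\in\{1,2\}$. The matrix $\bZ_i^2$ couples only nodes with the same parity of $x_i$. Let $\bY_i$ be its restriction to the coarse nodes, so that $\bJ\bZ_i^2=\bY_i\bJ$ and $\|\bY_i\|\leq1$. Since $n_i$ is odd, both neighbours of a coarse node lie in $\Omega$. Hence $\bY_i$ has the constant stencil
\[
    s_i^{-2}\left[a_{-g_i}^2,\ 2a_{g_i}a_{-g_i},\ a_{g_i}^2\right]
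\]
up to the boundary. Comparing with \eqref{coarse}, we see that the part of $\bA'$ in direction $i$ is $\bT'_i=\frac{s_i}{2}(\bI-\bY_i)$. Since $\bF_i\bT_i=\frac{s_i}{2}(\bI-\bZ_i^2)$,
\begin{equation}\label{intertwine}
    \bJ\bF_i\bT_i=\bT'_i\bJ.
\end{equation}
All the matrices $\bZ_i$, $\bF_i$, $\bT_i$ commute, and $\bT_i=\bF_i\bT_i+\bT_i^2/(2s_i)$. By \eqref{restriction} and \eqref{intertwine},
\[
    \bR\bT_1=\bT'_1\bR+\frac{\bT_1'^{\,2}}{2s_1}\bJ\bF_2^2,\qquad
    \bR\bT_2=\bT'_2\bR+\frac{\bT_2'^{\,2}}{2s_2}\bJ\bF_1^2.
\]
The remaining terms of $\bA$ commute with $\bR$ and are unchanged in $\bA'$. Adding up,
\begin{equation}\label{exact}
    \bA'^{-1}\bR\bA=\bR-\bK_1\bJ\bF_2^2-\bK_2\bJ\bF_1^2,\qquad
    \bK_i=-\frac{1}{2s_i}\bA'^{-1}\bT_i'^{\,2}.
\end{equation}

\subsection{Von Neumann's inequality}
We use the following form of the inequality. Suppose that $\bY_1,\dots,\bY_d$ are contractions acting on different factors of a tensor product, and that $\varphi$ is holomorphic near the closed unit polydisc. Then
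\begin{equation}\label{vonneumann}
    \|\varphi(\bY_1,\dots,\bY_d)\|\leq\max_{|y_1|=\dots=|y_d|=1}|\varphi(y_1,\dots,y_d)|.
\end{equation}
It follows by applying the unitary dilation theorem \cite[ch.~I]{nagy1970} in each factor.

\begin{prop}\label{prop:K}
$\|\bK_i\|\leq\frac12$ and $\|\bK_1\bY_2+\bK_2\bY_1-\frac14\bY_1\bY_2\|\leq\frac14$.
\end{prop}
\begin{proof}
Since $\bA'$ is invertible for all $c\geq0$, by continuity we may assume that $c>0$. For $i\geq3$, let $\bY_i$ be $\bZ_i$ acting on the coarse grid. Put
\[
    t_i=\frac{s_i}{2}(1-y_i)\quad(i=1,2),\qquad
    \alpha=c+t_1+t_2+\sum_{i\geq3}s_i(1-y_i).
\]
On the closed polydisc, $\operatorname{Re}\alpha\geq c$. The matrix $\bK_i$ corresponds to the function $\kappa_i=-t_i^2/(2s_i\alpha)$. If $|y|=1$, then $(1-y)^2=-2y\operatorname{Re}(1-y)$. Hence, on the torus,
\[
    \kappa_i=y_i\,\frac{\operatorname{Re}t_i}{2\alpha},\qquad
    \kappa_1y_2+\kappa_2y_1-\frac{y_1y_2}{4}=y_1y_2\left(\frac{\operatorname{Re}(t_1+t_2)}{2\alpha}-\frac14\right).
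\]
We have $0\leq\operatorname{Re}t_i\leq\operatorname{Re}(t_1+t_2)\leq\operatorname{Re}\alpha$, so $|\kappa_i|\leq1/2$. The two points $0$ and $\operatorname{Re}\alpha/(2\alpha)=1/4+\overline{\alpha}/(4\alpha)$ lie on the circle with center $1/4$ and radius $1/4$. The point $\operatorname{Re}(t_1+t_2)/(2\alpha)$ lies on the segment between them. Now apply \eqref{vonneumann}.
\end{proof}

Since $\|\bJ\bv\|'\leq2\|\bv\|$, formula \eqref{exact} gives $\|\bz\|'\leq4\|\bv\|$.

For the second bound, note that $\|(\bI-\bZ_i)\bv\|\leq\|\nabla_i\bv\|$. By telescoping, any product $\mathbf{Q}$ of at most four of the contractions $\bZ_1,\bZ_2,\bF_1,\bF_2$ satisfies $\|\bv-\mathbf{Q}\bv\|\leq4[\bv]$. Thus each of the vectors
\[
    \bR\bv,\quad\bJ\bF_i^2\bv,\quad\bY_i\bw=\bJ\bZ_i^2\bv,\quad\bY_1\bY_2\bw=\bJ\bZ_1^2\bZ_2^2\bv
\]
is within $8[\bv]$ of $\bw$ in the norm $\|\cdot\|'$. In \eqref{exact}, replace $\bR\bv$ by $\frac34\bw+\frac14\bY_1\bY_2\bw$, and replace $\bJ\bF_i^2\bv$ by $\bY_i\bw$. Because $\|\bK_i\|\leq1/2$, we obtain
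\[
    \left\|\bz-\tfrac34\bw+\left(\bK_1\bY_2+\bK_2\bY_1-\tfrac14\bY_1\bY_2\right)\bw\right\|'\leq C[\bv].
\]
Proposition~\ref{prop:K} completes the proof. \qed

\section{Convergence of the multigrid cycle}\label{app:main}
Here we prove Theorem~\ref{thm:main}. We need three elementary estimates:
\begin{equation}\label{transfer}
    \|\bP\bw\|\leq\|\bw\|',\qquad\|\bv-\bP\bJ\bv\|\leq C[\bv],\qquad\|\bJ\bv\|'\leq\|\bv\|+C[\bv].
\end{equation}
The first holds because $\bP$ is nonnegative, with row sums at most $1$ and column sums at most $4$. The second holds because each entry of $\bv-\bP\bJ\bv$ is a bounded combination of nearby differences in directions $1$ and $2$. For the third, copy each coarse value to its $2\times2$ cell $\{x_1-1,x_1\}\times\{x_2-1,x_2\}$. The cells are disjoint, the resulting vector has norm $\|\bJ\bv\|'$, and on the cells it differs from $\bv$ by at most $C[\bv]$ in norm.

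We argue by induction from the last level, where $\bM=0$. Every coarse matrix is of the form \eqref{split}, so we may assume that the coarse cycle satisfies $\|\bM'\|\leq3/4$. Let $\|\be\|=1$, and put
\[
    \bv=\Eav\be,\qquad\bw=\bJ\bv,\qquad\bz=\bA'^{-1}\bR\bA\bv,\qquad\eta=[\bv].
\]
Then $\|\bv\|\leq1$, and under either hypothesis on $\nu$, Corollary~\ref{cor:smooth} gives $\eta\leq C\nu_0^{-1/2}$. The error after the cycle is
\begin{equation}\label{cycle}
    \bM\be=\bv-\bP(\bI-\bM'^{\,3})\bz=(\bv-\bP\bw)+\bP(\bw-\bz)+\bP\bM'^{\,3}\bz.
\end{equation}

By Proposition~\ref{prop:coarse}, there is a vector $\bz_0$ with $\|\bz-\bz_0\|'\leq C\eta$ and $\|\bz_0-\frac34\bw\|'\leq\frac14\|\bw\|'$. Expanding the squares,
\[
    \|\bz_0\|'^{\,2}+3\|\bw-\bz_0\|'^{\,2}
    =4\left\|\bz_0-\tfrac34\bw\right\|'^{\,2}+\tfrac34\|\bw\|'^{\,2}\leq\|\bw\|'^{\,2}.
\]
From \eqref{transfer}, \eqref{cycle}, and the Cauchy--Schwarz inequality, we get
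\[
    \begin{split}
    \|\bM\be\|&\leq\|\bw-\bz_0\|'+\left(\tfrac34\right)^3\|\bz_0\|'+C\eta\\
    &\leq\sqrt{\tfrac13+\left(\tfrac34\right)^6}\,\|\bw\|'+C\eta\leq0.716+C\nu_0^{-1/2}.
    \end{split}
\]
The constant $C$ is absolute. Hence the right-hand side is at most $3/4$ for a sufficiently large absolute $\nu_0$, which closes the induction.

Level $j$ has at most $4^{-j}N$ nodes and is visited $3^j$ times. A visit costs $O(\nu)$ operations per node. The total is $O\big(\nu N\sum_j(3/4)^j\big)=O(\nu N)$. \qed

\section{Lower bounds}\label{app:lower}
Here we prove Theorem~\ref{thm:lower}. In both examples $\sigma_t$ is finite almost surely, because from any position the walk increases its depth by $t$ within a bounded number of steps with probability bounded from below. Let $\chi_t$ be the expectation of $(-1)^q$, where $q$ is the number of letters $\pm g_2$ among $\xi_1,\dots,\xi_{\sigma_t}$. Put $\chi=\chi_\nu$ for the smoother $\bE_\nu$, and $\chi=\nu^{-1}\sum_{t\leq\nu}\chi_t$ for $\Eav$.

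Fix a smooth function $\varphi\neq0$ with compact support in $(0,1)^2$, and let
\[
    u_n(x)=(-1)^{x_2}\varphi(x/n).
\]
We keep $\epsilon$ and $\nu$ fixed and let $n\to\infty$. A fixed product of shifts with $q$ vertical factors maps $\bu_n$ to $(-1)^q\bu_n+o(\|\bu_n\|)$. By Proposition~\ref{prop:error} and dominated convergence, the smoother maps $\bu_n$ to $\chi\bu_n+o(\|\bu_n\|)$.

The coarse grid does not see $\bu_n$. Indeed, $\bR\bA=\bJ\bF_1^2\bA\bF_2^2$, and $\bF_2$ acts on the envelope $\varphi$ as $\frac12(\bI-\bZ_2)$. In case (a) this is a second difference, so $\|\bF_2^2\bu_n\|=O(n^{-4})\|\bu_n\|$, while $\|\bA'^{-1}\|=O(n^2)$. In case (b) it is a first difference, so $\|\bF_2^2\bu_n\|=O(n^{-2})\|\bu_n\|$. In that case $\|\bA'^{-1}\|=O(n)$, because the Neumann series for $\bA'^{-1}$ has at most $2n$ nonzero terms. In both cases $\bA'^{-1}\bR\bA\bu_n=o(\|\bu_n\|)$.

By Proposition~\ref{prop:coarse}, the coarse-grid correction is uniformly bounded. It follows that $\bM_{\mathrm{TG}}^j\bu_n=\chi^j\bu_n+o(\|\bu_n\|)$, and
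\[
    \liminf_{n\to\infty}\|\bM_{\mathrm{TG}}^j\|^{1/j}\geq|\chi|.
\]

It remains to estimate $\chi$. In case (a), the word consisting of $\nu+1$ letters $g$ has depth $\nu$. The walk reaches it before its first vertical step with probability $f^{\nu+1}$, where $f$ is the smaller root of $1+f^2=2(1+\epsilon)f$. On this event $q=0$ for all $t\leq\nu$. Since $f\geq1-\sqrt{2\epsilon}$,
\[
    \chi\geq2f^{\nu+1}-1\geq1-3(\nu+1)\sqrt{\epsilon}.
\]

In case (b), only the letters $-g_1$ and $g_2$ occur. For both schedules, the depth counts the letters $g_2$ that immediately follow a letter $-g_1$. With probability $(1+\epsilon)^{-\nu}\geq1-\nu\epsilon$, each of the first $\nu$ letters $g_2$ is of this kind, and then $q=\nu$ at time $\sigma_\nu$. Hence $|\chi|\geq1-2\nu\epsilon$. \qed

\end{appendices}
\end{document}
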